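# The Price of the Optimal Approximation Factor in Private Histogram Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study agnostic learning of $t$-piece histograms over $[N]$ under $(\epsilon,\delta)$-differential privacy. The goal is total variation error at most $C\cdot\mathrm{opt}+\alpha$, and it is known that $C<2$ is impossible with a sample size independent of $N$. We give a private learner that attains $C=2$ exactly and runs in time $O(n\log n)$ on $n$ samples.

We also determine the cost of every factor $C=2+\gamma$ with $\gamma\in[0,1]$. Let $M=\min\{N,1/\delta\}$. For $t\ge5$, $\epsilon\le1$, sufficiently small $\alpha$, $M\ge(t/(\alpha\epsilon))^6$ and failure probability $1/100$, the sample complexity is
$$\Theta\left(\frac{t}{\alpha^2}+\frac{t\log M}{\epsilon\alpha}+\frac{\sqrt t\,\log^{3/2}\frac{4}{\gamma+\alpha}}{\epsilon\alpha}\right),$$
and our algorithm attains it. In this regime the optimal factor is free when $t\ge\ln(1/\alpha)$. For fewer pieces, it can be strictly more expensive than any larger constant.

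## 1 Introduction

Histograms are among the simplest summaries of data over a large ordered domain, and they approximate many shape-constrained families. Real data is rarely an exact histogram. A useful learner should therefore compete with the best $t$-piece approximation of the source, whose error we call $\mathrm{opt}$. In a guarantee of the form $C\cdot\mathrm{opt}+\alpha$, more data reduces $\alpha$, while the term $C\cdot\mathrm{opt}$ remains.

Diakonikolas, Hardt and Schmidt [1] showed that this task is compatible with differential privacy [2]. Their main result (Theorem 5 of [1]) is a nearly-linear time learner that has an unspecified constant $C$ and uses
$$O\left(\frac{t}{\alpha^2}\ln\frac1\beta+\frac{t}{\epsilon\alpha}\,2^{O(\log^*N)}\ln\frac1{\alpha\beta\epsilon\delta}\right)$$
samples, where $\beta$ is the failure probability. Even without privacy, no $C<2$ is attainable with a sample size independent of $N$ [3]. *Can a private learner reach $C=2$, and how many samples does that take?*

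**Our contributions.** We give a private learner with factor $2+\gamma$ for every $\gamma\in[0,1]$, including $\gamma=0$ (Theorem 2). It runs in time $O(n\log n)$ and covers both pure and approximate privacy. For $\delta>0$, its sample size is bounded independently of $N$. For $\gamma=1$ and $\delta\le1/t$, its sample size is at most the bound of [1] with the factor $2^{O(\log^*N)}$ deleted.

We then prove a matching lower bound under the conditions listed in the abstract (Theorem 3). The first two terms of the resulting formula are needed even when $\mathrm{opt}=0$. The third is the price of the approximation factor. For example, take $t=5$, $\epsilon=\alpha$ and $M=\alpha^{-13}$. Then factor $2.01$ takes $\Theta(\alpha^{-2}\log(1/\alpha))$ samples, whereas factor $2$ takes $\Theta(\alpha^{-2}\log^{3/2}(1/\alpha))$.

**Technical overview.** Let $q$ be the best histogram for the source $p$. If the hypothesis is as close to $q$ as $p$ is, the triangle inequality gives factor 2; this principle is used in [5, 6]. We obtain such a hypothesis from the *taut string* [17], the shortest path through a tube around a noisy cumulative distribution function. Each time the slope of the string crosses a flat piece of $q$, the string touches the tube. This contact subtracts a fixed amount from the error, which pays for the noise caused by the crossing.

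A uniform bound on the noise would cost an extra polylogarithmic factor for each of the $t$ pieces. To avoid it, we privately cut the domain into blocks on which the data is visibly non-uniform. Noise can then reverse the sign of a block only at a loss, so the analysis needs concentration for just one sign pattern, fixed before the noise is drawn. This is the source of the factor $\sqrt t$.

For the lower bound, we show that a learner with factor close to 2 must estimate signed sums of $\Omega(t)$ prefix queries. Random signs force a typical query to have error $O(\alpha/\sqrt t)$. That accuracy lets an observer locate a small change in the input, and privacy limits how well this can be done.

**Related Work.** Without privacy, Acharya et al. [4] give a sample-optimal learner with a constant factor in nearly-linear time. Hao et al. [5] bring the factor arbitrarily close to 2. Bousquet, Kane and Moran [6] obtain factor 2 for finite classes.

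The learner of [1] is a reduction to private release of threshold queries [7]. The best threshold algorithms [8] lower its domain dependence to $\widetilde O(\log^*N)$, and this route cannot remove that dependence [7]. A generic transformation of Afzali et al. [9] does remove it, with a sample bound of order $t^2\log(1/(\alpha\delta))/(\epsilon\alpha^4)$ for histograms. Private hypothesis selection [10, 11] gives factor 3 when run on a cover, whose size is exponential in $t$. See [13] for the local model. We know of no earlier private histogram learner with factor 2.

Several of our tools are borrowed:

- Ashtiani, Majid and Narayanan [12] locate the scales of a Gaussian mixture by applying a thresholded noisy histogram [25] to sample spacings. Our Step 1 adapts this idea to misspecified data. They also prove an analogue of our second lower-bound term.
- The scan in Steps 2 and 3 is the private partition mechanism of Dwork et al. [14], which we also run with a different score. Partitioning into nearly uniform buckets before measuring appears in [15].
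- Noise on Haar coefficients is due to Xiao, Wang and Gehrke [16].
- Hiding a perturbation on a random subset, as in Lemma 8, follows [3].
- Harrison and Leeman [18] proved that pure private prefix sums of length $T$ have root mean squared error $\Omega(\log^{3/2}T/\epsilon)$. Locating an input change by a tree decoder and then applying group privacy appears in [18, 19, 20], and randomizing the base input goes back to [21]. We need a version that tolerates arbitrary errors on most positions, so we include a proof (Lemma 9). We claim no new bound for prefix sums.

## 2 Preliminaries

**Notation and basic definitions.** For $f:[N]\to\mathbb R$ and $I\subseteq[N]$, let $f(I)=\sum_{x\in I}f(x)$ and $\|f\|_{1,I}=\sum_{x\in I}|f(x)|$. For distributions, $d_{\mathrm{TV}}(p,q)=\frac12\|p-q\|_1$. A *$t$-histogram* is a function that is constant on each of at most $t$ intervals partitioning $[N]$. We write $\mathcal H_t$ for the $t$-histograms that are distributions, and $\mathrm{opt}_t(p)=\min_{q\in\mathcal H_t}d_{\mathrm{TV}}(p,q)$. The empirical distribution of the $n$ samples is $\widehat p$. Throughout, $N\ge2$ and
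$$M=\min\{N,1/\delta\},\qquad \Gamma=\ln\frac4{\gamma+\alpha}.$$
Running times assume unit-cost real arithmetic, elementary functions, uniform random reals, and standard operations on $O(\log(Nn))$-bit words.

**Definition 1.** *A $(C,\alpha,\beta)$-learner for $\mathcal H_t$ receives $n$ independent samples from an arbitrary distribution $p$ on $[N]$. With probability at least $1-\beta$, it outputs a distribution $h$ with $d_{\mathrm{TV}}(h,p)\le C\cdot\mathrm{opt}_t(p)+\alpha$.*

**Differential Privacy.** Two inputs are *neighbors* if one is obtained from the other by replacing one sample.

**Definition 2.** *An algorithm $\mathcal A$ is $(\epsilon,\delta)$-private if $\Pr[\mathcal A(S)\in E]\le e^\epsilon\Pr[\mathcal A(S')\in E]+\delta$ for all neighbors $S,S'$ and all events $E$.*

We use basic composition and the Laplace mechanism [23], and write $\mathrm{Lap}(b)$ for a Laplace variable of scale $b$. We also need the following two facts.

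**Proposition 1** (AboveThreshold, [23, Theorem 3.23]). *Let $f_1,f_2,\dots$ each change by at most $1/n$ between neighbors. Draw $\nu\sim\mathrm{Lap}(2/(\epsilon n))$ once, and report the first $j$ with $f_j+\mathrm{Lap}(4/(\epsilon n))\ge\theta+\nu$. This is $(\epsilon,0)$-private.*

**Lemma 1** (Group privacy). *Let $(S,S',W)$ be jointly distributed. Suppose the inputs $S,S'$ differ in more than $m$ entries with probability at most $\zeta$. Then for every $(\epsilon,\delta)$-private $\mathcal A$ and every event $E$,*
$$\Pr[(\mathcal A(S),W)\in E]\le e^{m\epsilon}\big(\Pr[(\mathcal A(S'),W)\in E]+\delta/\epsilon\big)+\zeta .$$

To see this, condition on $(S,S',W)$ and apply Definition 2 at most $m$ times.

**Basic tools from probability.** We use the VC inequality in the following form.

**Theorem 1** ([22]). *For a set family $\mathcal F$ of VC dimension $v$, the variable $X=\sup_{A\in\mathcal F}|\widehat p(A)-p(A)|$ satisfies $\mathbb EX=O(\sqrt{v/n})$ and $\Pr[X>\mathbb EX+u]\le e^{-2nu^2}$.*

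When independent balls are thrown into bins, the indicators of the nonempty bins are negatively associated, so Chernoff bounds apply to their sum [24]. Finally, let $X=\sum_b\sigma_bz_b$ with independent uniform signs $\sigma_b$. Since $\mathbb EX^4\le3(\mathbb EX^2)^2$, the Paley–Zygmund inequality gives $\Pr[|X|\ge\|z\|_2/2]\ge3/16$.

## 3 A Private Learner with the Optimal Factor

This section proves our upper bound. Proofs of Lemmas 2–6 appear in Appendix A.

**Theorem 2.** *Let $t\ge1$, $\gamma\in[0,1]$, $\alpha,\beta\in(0,\frac12]$, $\epsilon\in(0,1]$ and $\delta\in[0,\frac12]$, and put $\Lambda=\ln\frac{tM}{\alpha\beta\epsilon}$. There is an $(\epsilon,\delta)$-private $(2+\gamma,\alpha,\beta)$-learner for $\mathcal H_t$ with*
$$n=O\left(\frac{t+\ln(1/\beta)}{\alpha^2}+\frac{t\Lambda+\sqrt{t\,\Gamma^3\ln(1/\beta)}+\Gamma\ln(1/\beta)}{\epsilon\alpha}\right).$$
*It runs in time $O(n\log n)$ and outputs a histogram with $O(t/(\gamma+\alpha))$ pieces.*

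**Parameters.** For a large constant $C_1$, set
$$a=\frac{\alpha}{C_1},\quad r=\frac at,\quad k=5t,\quad\gamma'=\gamma+a,\quad K_0=k+\frac{36k}{\gamma'},\quad L=\lceil\log_2(2K_0)\rceil,\quad\beta'=\frac\beta{10}.$$
We have $L=O(\ln t+\Gamma)$ and $\ln n=O(\Lambda)$, and the terms involving $\ln t$ are absorbed by $t\Lambda$. So for any constant $C_2$, the constant in Theorem 2 can be chosen to ensure
$$na^2\ge C_2\Big(t+\ln\frac1\beta\Big),\qquad \epsilon nr\ge C_2\ln\frac{nM}\beta,\qquad \epsilon na\ge C_2\Big(\sqrt{tL^3\ln\tfrac1\beta}+L\ln\tfrac1\beta\Big).\tag{1}$$
We take $C_2$ sufficiently large. Constants hidden in $O(a)$ do not depend on $C_1$ or $C_2$.

Unions of $m$ intervals have VC dimension at most $2m$. Apply Theorem 1 with failure probability $\beta'2^{-m}$ for each $m\ge1$. The resulting deviation is $O(\sqrt{(m+\ln(1/\beta))/n})$. Treating positive and negative terms separately and using (1), we get that with probability at least $1-\beta'$,
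$$\sum_{i=1}^m|(\widehat p-p)(J_i)|\le a+rm\quad\text{for all $m$ and all disjoint intervals }J_1,\dots,J_m.\tag{2}$$

**The scan.** The routine $\mathrm{Scan}(\mathrm{sc},\theta,\epsilon')$ takes consecutive intervals $U_1,\dots,U_m$ and groups them into *blocks* from left to right. On opening a block, it draws $\nu\sim\mathrm{Lap}(4/(\epsilon'n))$. It then appends intervals one at a time. It closes the current block $B$ when
$$\mathrm{sc}(B)+\mathrm{Lap}(8/(\epsilon'n))\ge\theta+\nu,$$
or when it reaches $U_m$. Let $B^-$ be $B$ without its last interval. To *split* $B$ is to replace it by $B^-$ (if nonempty) and that last interval.

**Lemma 2.** *Suppose $\mathrm{sc}(B)$ depends only on the samples in $B$ and changes by at most $1/n$ between neighbors. Then the scan is $(\epsilon',0)$-private. If $\epsilon'n\theta\ge32\ln(2m/\zeta)$, then with probability at least $1-\zeta$, every block except the last has $\mathrm{sc}(B)\ge\theta/2$, and every nonempty $B^-$ has $\mathrm{sc}(B^-)\le3\theta/2$.*

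We use two scores. One is the mass $\widehat p(B)$. The other is
$$\mathrm{disc}(B)=\max_J\Big|\widehat p(J)-\frac{|J|}{|B|}\,\widehat p(B)\Big|,$$
where $J$ ranges over the prefixes of $B$ that are unions of the $U_i$. Both scores meet the hypothesis of Lemma 2.

**The tree.** Let $R$ be the power of two in $[n,2n)$. A *node of height $j$* is an interval $\{(i-1)R^j+1,\dots,iR^j\}$ with $i\ge1$. The *tiles* of a node $v$ of height $j\ge1$ are the nodes of height $\max\{j-2,0\}$ inside $v$. If $j=1$, let $c_v$ be the number of samples in $v$. If $j\ge2$, let $c_v$ be one less than the number of tiles of $v$ that contain a sample, or $0$ if there are none.

---

1. **Grid.** If $N\le1/\delta$, the grid consists of all singletons. Otherwise, release each node with $c_v>0$ and $c_v+\mathrm{Lap}(24/\epsilon)>1+(24/\epsilon)\ln(6/\delta)$. Form the grid by cutting $[N]$ at the ends of all tiles of released nodes.

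2. **Atoms.** Run $\mathrm{Scan}(\widehat p,r,\epsilon/4)$ on the grid, and abort if it makes more than $2/r+1$ blocks. Split the blocks to obtain the *atoms*.

3. **Cells.** For $j=0,\dots,\lceil\log_2(1/a)\rceil$, run $\mathrm{Scan}(\mathrm{disc},\theta_j,\epsilon/2^{j+3})$ on the atoms, with $\theta_j=20\cdot2^jr$. Accept the first run that makes at most $K_0$ blocks, and abort if there is none. Split its blocks to obtain the *cells* $I_1,\dots,I_K$.

4. **Noise.** For each dyadic interval $v\subseteq[2^L]$ of length $2^j\ge2$, let $\psi_v$ be $+1$ on its left half, $-1$ on its right half and $0$ elsewhere. Draw $\xi_v\sim\mathrm{Lap}(b_j)$, where $b_j=24\min\{j^2,L\}/(\epsilon n)$. Put $z=\sum_v\xi_v\psi_v/|v|$ and $y_i=\widehat p(I_i)+z_i$.

5. **Taut string.** Let $Y_i=y_1+\dots+y_i$. Minimize $\sum_i(F_i-F_{i-1})^2/|I_i|$ subject to $F_0=0$, $F_K=Y_K$ and $|F_i-Y_i|\le5r$. Let $f$ equal $(F_i-F_{i-1})/|I_i|$ on $I_i$. Output $h=f_+/\|f_+\|_1$, where $f_+=\max\{f,0\}$.

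Figure 1: The learner. After an abort, or if $f_+=0$, it outputs the uniform distribution.

---

**Lemma 3.** *The learner is $(\epsilon,\delta)$-private and can be implemented in time $O(n\log n)$.*

For the accuracy analysis, fix $q\in\mathcal H_t$ that attains $\mathrm{opt}_t(p)$. The first two steps shrink the domain at almost no cost.

**Lemma 4.** *Outside an event of probability $2\beta'$, if (2) holds, then Step 2 does not abort and there is a $k$-histogram $g$ that is constant on atoms and satisfies $0\le g\le q$ and*
$$\Delta:=\|p-g\|_1\le\|p-q\|_1+O(a).$$

Call a block of a run in Step 3 *regular* if it is not the last block and $g$ is constant on it. At most $k$ blocks of a run are not regular.

**Lemma 5.** *Assume (2) and the conclusion of Lemma 4. With probability at least $1-\beta'$, Step 3 accepts a run whose threshold $\theta\ge20r$ has the following properties.*

1. *$6k\theta\le\gamma'\Delta+O(a)$.*
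2. *Every regular block $B$ contains an interval $J_B$ with $|(\widehat p-g)(J_B)|\ge\theta/2$.*
3. *Every cell $I$ that is not a single atom has $\mathrm{disc}(I)\le3\theta/2$.*

The scales $b_j$ are chosen to make the noise small both on single cells and on long intervals.

**Lemma 6.** *With probability at least $1-\beta'$, we have $\|z\|_\infty\le r$. For each fixed $\tau\in\{\pm1\}^K$ with $m$ sign changes, with probability at least $1-2\beta'$, we have $|\sum_{i\le K}\tau_iz_i|\le a+r(m+1)$.*

The last ingredient says that every crossing of the taut string reduces the error.

**Lemma 7.** *Let $g^*$ be a $k'$-histogram that is constant on cells. Put $\sigma_i=1$ if $f>g^*$ on $I_i$, and $\sigma_i=-1$ otherwise. If $\sigma$ has $m$ sign changes, then*
$$\|f-g^*\|_1\le\sum_i\sigma_i\big(y_i-g^*(I_i)\big)-10rm+20rk'.$$

*Proof.* Let $E_i=F_i-Y_i$, so that $E_0=E_K=0$. Summation by parts gives
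$$\|f-g^*\|_1=\sum_i\sigma_i\big(y_i-g^*(I_i)\big)+\sum_{i<K}(\sigma_i-\sigma_{i+1})E_i .$$
Write $f_i$ for the value of $f$ on $I_i$. The derivative of the objective in $F_i$ is $2(f_i-f_{i+1})$. Hence $f_i<f_{i+1}$ forces $E_i=5r$, and $f_i>f_{i+1}$ forces $E_i=-5r$. So a sign change at which $g^*$ does not jump contributes exactly $-10r$ to the last sum. There are at most $k'$ other sign changes, and each contributes at most $10r$. ∎

**Proof of Theorem 2.** Privacy and running time are given by Lemma 3, and the output has at most $K\le2K_0$ pieces. For accuracy, assume (2) and the conclusions of Lemmas 4 and 5.

Call a cell *good* if $g$ is constant on it, and *bad* otherwise. Write $\Delta=\Delta_{\rm good}+\Delta_{\rm bad}$ for the corresponding parts of $\|p-g\|_1$. Let $g^*$ equal $g$ on good cells and $p(I)/|I|$ on each bad cell $I$. Each breakpoint of $g$ gives rise to at most two breakpoints of $g^*$, so $g^*$ is a $2k$-histogram.

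Define a reference pattern $\tau\in\{\pm1\}^K$. On the cells of a regular block $B$, it is the sign of $(\widehat p-g)(B)$, with ties broken as $+1$. Elsewhere it is $+1$. This pattern is determined before $z$ is drawn. We may therefore assume that $\|z\|_\infty\le r$ and that Lemma 6 holds for $\tau$ and for the all-ones pattern. The total failure probability is at most $9\beta'<\beta$.

*The distance from $f$ to $g^*$.* Take $\sigma$ and $m$ from Lemma 7. Call a regular block *reversed* if $\sigma=-\tau$ on all of its cells, and let $d$ be the number of reversed blocks.

The patterns $\sigma$ and $\tau$ can differ only on reversed blocks, blocks that are not regular, and blocks inside which $\sigma$ changes sign. Each block has at most two cells, so they differ on $w\le2(d+k+m)$ cells. Hence $\tau$ has at most $m+2w$ sign changes, and
$$\sum_i\sigma_iz_i\le\sum_i\tau_iz_i+2wr\le a+r(9m+8d+8k+1).\tag{3}$$

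Next consider $\sum_i\sigma_i(\widehat p-g^*)(I_i)$. A reversed block $B$ contributes at most $0$ to this sum, and $0\le|(\widehat p-g)(J_B)|-\theta/2$ by Lemma 5. The remaining cells form at most $m+1+d$ intervals on which $\sigma$ is constant. Apply (2) to these intervals together with the $d$ intervals $J_B$, in order to replace $\widehat p$ by $p$. After the replacement, bad cells contribute nothing, because $(p-g^*)(I)=0$ on them. Good cells, including those of reversed blocks, contribute at most $\Delta_{\rm good}$. Since $\theta\ge20r$,
$$\sum_i\sigma_i(\widehat p-g^*)(I_i)\le\Delta_{\rm good}+a+r(m+1+2d)-10rd.\tag{4}$$

Insert (3) and (4) into Lemma 7 with $k'=2k$. The terms in $m$ and $d$ cancel, which leaves
$$\|f-g^*\|_1\le\Delta_{\rm good}+2a+r(48k+2)=\Delta_{\rm good}+O(a).\tag{5}$$

*The distance from $g^*$ to $p$.* Cut each bad cell $I$ into the maximal intervals $J$ on which $g$ is constant. There are at most $2k$ such intervals in total. On each of them $g^*-g$ is constant, so
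$$\|g^*-p\|_{1,J}\le|(g^*-g)(J)|+\|g-p\|_{1,J}\le|(g^*-p)(J)|+2\|g-p\|_{1,J}.$$
A bad cell is not a single atom, and $J$ is a difference of two of its prefixes. Lemma 5 therefore gives $\big|\widehat p(J)-\frac{|J|}{|I|}\widehat p(I)\big|\le3\theta$. Hence
$$|(g^*-p)(J)|\le3\theta+|(\widehat p-p)(J)|+\tfrac{|J|}{|I|}|(\widehat p-p)(I)|.$$
Summing over $J$ and applying (2) twice, we obtain
$$\|g^*-p\|_1\le\Delta_{\rm good}+2\Delta_{\rm bad}+6k\theta+O(a).\tag{6}$$

*Conclusion.* Add (5) and (6), and use Lemmas 4 and 5 together with $\Delta\le2$. This gives
$$\|f-p\|_1\le(2+\gamma')\Delta+O(a)\le(2+\gamma)\|p-q\|_1+O(a).$$
Lemma 6 for the all-ones pattern gives $|f([N])-1|\le2a$. With $f_-=f_+-f$, we have
$$\|f_+-p\|_1=\|f-p\|_1-\|f_-\|_1,\qquad \|h-f_+\|_1=\big|\|f_+\|_1-1\big|\le2a+\|f_-\|_1 .$$
Thus $d_{\mathrm{TV}}(h,p)\le(2+\gamma)\,\mathrm{opt}_t(p)+O(a)$. Choosing $C_1$ large makes the last term at most $\alpha$. ∎

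## 4 A Matching Lower Bound

We now show that all three terms are needed, whatever the running time. Parameters introduced in this section are unrelated to those of Section 3.

**Theorem 3.** *There is a constant $\alpha_0>0$ for which the following holds. Let $t\ge5$, $\alpha\in(0,\alpha_0]$, $\epsilon\in(0,1]$, $\gamma\in[0,1]$ and $M\ge(t/(\alpha\epsilon))^6$. Then every $(\epsilon,\delta)$-private $(2+\gamma,\alpha,\frac1{100})$-learner for $\mathcal H_t$ has*
$$n=\Omega\left(\frac t{\alpha^2}+\frac{t\ln M+\sqrt t\,\Gamma^{3/2}}{\epsilon\alpha}\right).$$

Under these hypotheses $\Lambda=O(\ln M)$, so Theorems 2 and 3 give the formula in the abstract.

The first two terms follow from standard arguments, given in Appendix B. Here we prove the third. Put $Q=t/(\alpha\epsilon)$. Since $\ln M\ge\Gamma$, the second term already dominates the third unless $t\le\Gamma$ and $\Gamma$ exceeds any constant we choose. We assume both. We also assume $n\le Q^2$, since otherwise there is nothing to prove.

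**The hard instances.** Set
$$\kappa=\max\{\gamma,\sqrt\alpha\},\qquad\eta=\alpha/\kappa,\qquad s=\lfloor(t-1)/4\rfloor,\qquad G=\lfloor1/(4\eta)\rfloor .$$
Then $\gamma\eta\le\alpha$, $\eta^2\le\alpha$ and $\ln(1/\kappa)=\Theta(\Gamma)$. Let $A=2^{66}$, and let $T=A^\ell$ be the largest power of $A$ that is at most $\kappa^{-1/2}$. Thus $\ell=\Theta(\Gamma)$.

Let $N'\ge N/2$ be the largest multiple of $2sTG$ that is at most $N$, and put $u=1/N'$. Cut $[N']$ into $s$ pairs of equal segments, and cut each segment into $T$ equal bins. The bins of pair $b$ are $B_{b,1},\dots,B_{b,T}$ and $B'_{b,1},\dots,B'_{b,T}$. For $\phi\in[-1,1]^{s\times T}$, define a distribution supported on $[N']$ by
$$p_\phi=u(1+\eta\phi_{b,i})\ \text{ on }B_{b,i},\qquad p_\phi=u(1-\eta\phi_{b,i})\ \text{ on }B'_{b,i}.$$
Let $\chi_i\in\mathbb R^T$ be the step function with $\chi_i(x)=1$ for $x\ge i$ and $\chi_i(x)=-1$ for $x<i$. For $f:[N]\to\mathbb R$, define
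$$P_b(f)=\sum_{i=1}^T\big(f(B_{b,i})-f(B'_{b,i})\big)\chi_i\in\mathbb R^T .$$

The next two lemmas are proved in Appendix B. The first is where we use that the factor is close to 2.

**Lemma 8.** *Let $C_0=4010$. Fix $\phi\in[-\frac12,\frac12]^{s\times T}$, $x\in[T]^s$ and $\sigma\in\{\pm1\}^s$. On samples from $p_\phi$, with probability at least $0.97$, the learner's output satisfies*
$$\sum_b\sigma_bP_b(h-p_\phi)(x_b)\le C_0\alpha .$$

Put $\nu=4C_0\alpha/\sqrt s$. Call $Z\in\mathbb R^T$ *tame* if $|Z(x)|\le\nu$ for at least a quarter of all $x$.

**Lemma 9.** *There is an absolute constant $C_3$ for which the following holds. Let $\lambda=C_3\nu/\sqrt\ell$, and suppose $\lambda\le\nu$. Then there is a map $\mathcal L$ from $\mathbb R^T$ to subsets of $[T]$ of size at most $2^{-\ell}T$ such that, for every tame $Z$ and uniform $i\in[T]$,*
$$\Pr[i\in\mathcal L(Z+\lambda\chi_i)]\ge1/32 .$$

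The condition $\lambda\le\nu$ holds in our setting because $\Gamma$ is large.

**Proof of the third term.** Draw $\phi$, $x$ and $\sigma$ independently and uniformly from the sets in Lemma 8. Run the learner on samples from $p_\phi$. Put
$$Z_b=P_b(h-p_\phi),\qquad X=\sum_b\sigma_bZ_b(x_b),\qquad V^2=\sum_bZ_b(x_b)^2 .$$
The vectors $Z_b$ are independent of $(x,\sigma)$, so $X$ is symmetric. Lemma 8 then gives $\Pr[|X|>C_0\alpha]\le0.06$. By the Paley–Zygmund bound, $\Pr[V>2C_0\alpha]\le0.06\cdot16/3=0.32$.

When $V\le2C_0\alpha$, at most $s/4$ of the values $|Z_b(x_b)|$ exceed $\nu$. So some fixed $b$ satisfies $\Pr[|Z_b(x_b)|\le\nu]\ge0.68\cdot0.75>1/2$. As $x_b$ is uniform and independent of $Z_b$, this $Z_b$ is tame with probability at least $1/3$.

Now draw an independent uniform $i\in[T]$. Obtain $\phi'$ from $\phi$ by adding $\omega=sT\lambda/\eta$ to the coordinate $(b,i)$. For large $\Gamma$,
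$$\omega\le4C_0\sqrt s\,T\kappa\le4C_0\sqrt{\Gamma\kappa}\le1/3000 .$$
This change moves mass $\lambda/2$ from $B'_{b,i}$ to $B_{b,i}$. Hence $d_{\mathrm{TV}}(p_{\phi'},p_\phi)=\lambda/2$ and $P_b(p_{\phi'}-p_\phi)=\lambda\chi_i$.

Let $h'$ be the learner's output on samples from $p_{\phi'}$. Then
$$P_b(h'-p_\phi)=P_b(h'-p_{\phi'})+\lambda\chi_i .$$
The law of $(\phi',i)$ is within total variation distance $\omega$ of the law of $(\phi,i)$. So the law of $(P_b(h'-p_{\phi'}),i)$ is within $\omega$ of the law of the independent pair $(Z_b,i)$. Lemma 9 gives
$$\Pr\big[i\in\mathcal L(P_b(h'-p_\phi))\big]\ge\frac1{96}-\omega\ge\frac1{100}.$$
With $h$ in place of $h'$, the list is independent of $i$, and the same probability is at most $2^{-\ell}$.

Given $(\phi,i)$, couple the two samples so that they differ in $n\lambda/2$ entries in expectation. They then differ in more than $100n\lambda$ entries with probability at most $1/200$. Also $\delta/\epsilon\le Q^{-5}\le\alpha\le2^{-\ell}$. Lemma 1 with $W=(\phi,i)$ now yields
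$$\frac1{200}\le e^{100\epsilon n\lambda}\cdot2^{1-\ell}.$$
Therefore
$$n=\Omega\Big(\frac{\ell}{\epsilon\lambda}\Big)=\Omega\Big(\frac{\sqrt s\,\ell^{3/2}}{\epsilon\alpha}\Big)=\Omega\Big(\frac{\sqrt t\,\Gamma^{3/2}}{\epsilon\alpha}\Big).\qquad∎$$

**Limitations and future work.** Our results concern histograms. The reduction in [1] also extends to piecewise polynomials, whereas Lemma 7 relies on flat pieces. Our learner is improper, since its output can have more than $t$ pieces. We do not claim that Theorem 2 is tight in $\beta$, or when $M<(t/(\alpha\epsilon))^6$. We have not optimized constants or evaluated the algorithm experimentally.

## A Omitted Proofs from Section 3

### A.1 Proof of Lemma 2

The probability of a given sequence of blocks is a product with one factor per block. The factor for $B$ is the probability that the scan, started at the left end of $B$, closes at its right end. It depends only on the samples in $B$. By Proposition 1, it changes by a multiple of at most $e^{\epsilon'/2}$ between neighbors. Replacing one sample affects at most two blocks, which proves privacy.

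The scan draws at most $2m$ Laplace variables. Each exceeds $\theta/4$ in absolute value with probability at most $e^{-\epsilon'n\theta/32}$. If none does, every test is accurate to within $\theta/2$, and both score bounds follow. ∎

### A.2 Proof of Lemma 3

*Privacy.* It suffices to show that Step 1 is $(\epsilon/4,\delta)$-private and that each of Steps 2–4 is $(\epsilon/4,0)$-private given the earlier outputs.

For Step 1, add a point $x$ to a nonempty sample. Let $j_0$ be the least height at which the node containing $x$ already held a sample. Consider the node of height $j\ge2$ that contains $x$. If $j<j_0$, its count stays $0$. If $j\ge j_0+2$, it gains no occupied tile. So only the counts at heights $1$, $j_0$ and $j_0+1$ can change, and each rises by at most one.

A replacement is an addition followed by a removal, so it changes at most six counts, each by at most one. If a changed count is positive on both inputs, its release decision is $(\epsilon/24,0)$-private. Otherwise its two values are $0$ and $1$, and the release probabilities are $0$ and $\delta/12$. The decisions are independent, so composition gives $(\epsilon/4,\delta)$.

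Steps 2 and 3 follow from Lemma 2, since $\sum_j\epsilon/2^{j+3}\le\epsilon/4$.

For Step 4, let $\mu\in\mathbb R^{2^L}$ be the vector of empirical cell masses, padded with zeros. Its entries sum to 1, so the Haar expansion gives
$$\mu+z=2^{-L}\mathbf 1+\sum_v\big(\langle\mu,\psi_v\rangle+\xi_v\big)\psi_v/|v| .$$
The coefficients $\langle\mu,\psi_v\rangle$ at one level have $\ell_1$-sensitivity at most $2/n$. The privacy cost is thus at most
$$\sum_{j=1}^L\frac2{nb_j}\le\frac\epsilon{12}\Big(\frac{\pi^2}6+1\Big)<\frac\epsilon4 .$$

*Running time.* Sort the sample. For a node $v$ of height at least 2, $c_v$ counts the consecutive pairs of samples that lie in different tiles of $v$. A pair contributes only to the smallest node containing both points and to that node's parent. These nodes are found by word operations. So there are at most $3n$ positive counts, and they can be computed in time $O(n\log n)$. In particular, the grid has at most $\max\{M,O(n^3)\}$ intervals.

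We store the grid implicitly. The ends of the released nodes cut $[N]$ into $O(n)$ segments, and in each segment the cuts are equally spaced. Hence we can convert between positions and grid indices in time $O(\log n)$.

In Step 2, the score is constant along a run of grid intervals that contain no sample. The closing time within such a run is geometric and can be sampled directly. Each draw ends a run or closes a block, so $O(n+1/r)=O(n)$ draws suffice.

In Step 3, we maintain the upper and lower convex hulls of the points $(|J|,\widehat p(J))$ over the prefixes $J$ of the current block. Binary search on the hulls then evaluates $\mathrm{disc}$. The total time is $O((t/a)\log(1/a)\log n)=O(n\log n)$.

Step 4 takes time $O(2^L)=O(n)$. The optimality conditions in the proof of Lemma 7 are those of the shortest path through the tube, and that path is computable in time $O(K)$ [17]. ∎

### A.3 Proof of Lemma 4

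For $p,g\ge0$ we have $p-|p-g|\le\min\{p,g\}$ pointwise. So setting $g$ to zero on a set $D$ increases $\|p-g\|_1$ by at most $\sum_{x\in D}\min\{p(x),g(x)\}$. We obtain $g$ from $q$ by two rounds of such deletions.

*Step 1.* If the grid consists of singletons, delete nothing. Otherwise $M=1/\delta$, and we put $w=\min\{p,q\}$. For each piece $I_0$ of $q$, let $j\ge1$ be least with $|I_0|\le R^j$. The piece meets at most two nodes $v$ of height $j$. Call each nonempty intersection $I=I_0\cap v$ a *part*, and call it *heavy* if $w(I)\ge r$. There are at most $2t$ parts.

Fix a heavy part $I\subseteq v$. We claim that $c_v\ge nr/4-1$ except with probability $e^{-nr/16}$. For $j=1$ this is the binomial Chernoff bound. For $j\ge2$, we have $|I_0|>R^{j-1}$, so every tile $U$ of $v$ satisfies
$$w(U\cap I)\le q(U\cap I)\le R^{j-2}/|I_0|\le1/n .$$
The tile $U$ therefore contains a sample with probability at least $1-e^{-nw(U\cap I)}\ge nw(U\cap I)/2$. The expected number of occupied tiles is at least $nr/2$. The claim follows from the Chernoff bound under negative association.

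By (1) and the Laplace tail bound, with probability at least $1-\beta'$ the nodes of all heavy parts are released. Delete the parts that are not heavy. From each heavy part, delete its intersection with the at most two tiles that it covers only partially. (For $j=1$ there are no such tiles.) The total cost is at most $2t(r+2/n)\le6a$. What remains is supported on at most $2t$ disjoint intervals. It is constant on each of them, and each is a union of grid intervals.

*Step 2.* By (1) and Lemma 2, with probability at least $1-\beta'$, every block except the last has empirical mass at least $r/2$, so there is no abort. On the same event, every atom is either a single grid interval or has empirical mass at most $3r/2$.

At most $4t$ atoms are partially covered by one of the surviving intervals, and none of these is a single grid interval. By (2), their total $p$-mass is at most $6tr+a+4tr=11a$. Delete them. The resulting function $g$ is constant on atoms, has at most $4t+1\le k$ pieces, and satisfies $\|p-g\|_1\le\|p-q\|_1+17a$. ∎

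### A.4 Proof of Lemma 5

The product of threshold and privacy parameter is $5\epsilon r/2$ in every run. There are at most $n$ runs and at most $n$ atoms. By (1), Lemma 2 holds for all runs simultaneously with probability at least $1-\beta'$. This gives item 3.

Let $B$ be a regular block of run $j$, and let $J$ be a prefix that attains $\mathrm{disc}(B)$. Put $\rho=|J|/|B|$. Since $g$ is constant on $B$,
$$\theta_j/2\le|\widehat p(J)-\rho\,\widehat p(B)|=\big|(1-\rho)(\widehat p-g)(J)-\rho\,(\widehat p-g)(B\setminus J)\big| .$$
So one of $J$ and $B\setminus J$ can serve as $J_B$. This gives item 2.

Suppose run $j$ has $m$ regular blocks. Summing over the intervals $J_B$ and using (2) gives $m\theta_j/2\le\Delta+a+rm$. As $r\le\theta_j/20$, we get $m\le3(\Delta+a)/\theta_j$. Hence the run makes at most $K_0$ blocks whenever
$$\theta_j\ge\frac{\gamma'(\Delta+a)}{12k}.$$
The last threshold is at least $20/t$ and meets this condition, so some run is accepted. If it is the first run, then $6k\theta=600a$. Otherwise the condition fails for $\theta/2$, and so $6k\theta\le\gamma'(\Delta+a)$. This gives item 1. ∎

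### A.5 Proof of Lemma 6

With probability at least $1-\beta'$, every $\xi_v$ at level $j$ is at most $b_j\ln(2^L/\beta')$ in absolute value. Each coordinate lies in one dyadic interval per level, and $\sum_jj^22^{-j}=6$. So
$$\|z\|_\infty\le\frac{144\ln(2^L/\beta')}{\epsilon n}\le r,$$
where we used (1) and $2^L\le n$.

For the second claim, pad $\tau$ with zeros. Then $\langle\tau,z\rangle=\sum_v\tau_v\xi_v$, where $\tau_v=\langle\tau,\psi_v\rangle/|v|\in[-1,1]$. The coefficient $\tau_v$ vanishes if $\tau$ is constant on $v$, so at most $(m+1)L$ coefficients are nonzero.

Put $b=24L/(\epsilon n)$, which bounds every $b_j$, and put $\lambda=\ln(1/\beta')/a$. By (1), $\lambda b\le1/2$ and $2\lambda b^2L\le r$. Therefore
$$\mathbb Ee^{\pm\lambda\langle\tau,z\rangle}\le(1-\lambda^2b^2)^{-(m+1)L}\le e^{2\lambda^2b^2(m+1)L}\le e^{\lambda r(m+1)} .$$
By Markov's inequality, each of $\pm\langle\tau,z\rangle$ exceeds $a+r(m+1)$ with probability at most $e^{-\lambda a}=\beta'$. ∎

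## B Omitted Proofs from Section 4

### B.1 The first two terms of Theorem 3

The class $\mathcal H_t$ contains every distribution on $[t-1]$. Learning such distributions takes $\Omega(t/\alpha^2)$ samples even without privacy (see, e.g., [22]).

For the second term, put $s'=\lfloor(t-2)/2\rfloor\ge t/5$. Choose $s'$ disjoint intervals of equal length at least $N/t$ inside $[N-1]$. Draw an independent uniform point $x_b$ from each. Let $p$ give mass $8\alpha/s'$ to every $x_b$ and the remaining mass to $N$. Then $p\in\mathcal H_t$.

For a distribution $h$, let $H=\{x:h(x)\ge4\alpha/s'\}$, so that $|H|\le s'/(4\alpha)$. If $d_{\mathrm{TV}}(h,p)\le\alpha$, then at most $s'/4$ of the points $x_b$ lie outside $H$. So for some fixed $b$, the learner's output satisfies $\Pr[x_b\in H]\ge0.74$.

Now replace every sample equal to $x_b$ by $N$. By Markov's inequality, more than $32\alpha n/s'$ entries change with probability at most $1/4$. The modified sample is independent of $x_b$, so on it $\Pr[x_b\in H]\le t^2/(\alpha N)$. Lemma 1 gives
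$$0.49\le e^{32\epsilon\alpha n/s'}\Big(\frac{t^2}{\alpha N}+\frac\delta\epsilon\Big)\le e^{32\epsilon\alpha n/s'}\cdot2M^{-2/3}.$$
Hence $n=\Omega(t\ln M/(\epsilon\alpha))$. ∎

### B.2 Proof of Lemma 8

Let $q=p_{\phi^*}$, where $\phi^*_{b,i}=-\sigma_b\chi_i(x_b)$. This distribution has at most $4s+1\le t$ pieces. Put $\Delta=\|p_\phi-q\|_1\le2\eta$.

The sign of $p_\phi-q$ is $\sigma_b\chi_i(x_b)$ on $B_{b,i}$ and the opposite on $B'_{b,i}$. Taking the inner product of $h-q$ with this sign function gives
$$\|h-q\|_1\ge\Delta+\sum_b\sigma_bP_b(h-p_\phi)(x_b).$$
So it suffices to show that $\|h-q\|_1\le\Delta+C_0\alpha$ with probability at least $0.97$.

Divide each bin into groups of $G$ points. In each group, choose one *special* point uniformly and independently. Define $p=q+G(p_\phi-q)$ at special points, and $p=q$ elsewhere. Then $|p-q|\le2G\eta u\le u/2$, so $p\ge0$. Every group has the same mass under $p$ as under $p_\phi$, so $p$ is a distribution. Moreover, $\|p-q\|_1=\Delta$.

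Run the learner on samples from this random $p$. With probability at least $0.99$,
$$\|h-p\|_1\le(2+\gamma)\Delta+2\alpha.\tag{7}$$

Condition on the samples and on $h$. The special points of groups that contain no sample are still uniform in their groups. By Markov's inequality, with probability at least $0.99$, the sum of $|h-q|$ over these points is at most $100\|h-q\|_1/G$. There are at most $n$ other special points, and $|p-q|\le u/2$ at each of them. Summing the pointwise inequality
$$|h-p|\ge|h-q|+|p-q|-2\min\{|h-q|,|p-q|\}$$
therefore gives
$$\|h-p\|_1\ge(1-200/G)\,\|h-q\|_1+\Delta-nu.\tag{8}$$

For small $\alpha_0$, we have $200/G\le1000\eta\le1/2$ and $nu\le2Q^{-4}\le\alpha$. Also $\gamma\Delta\le2\alpha$. Combining (7) and (8), with probability at least $0.98$,
$$\|h-q\|_1\le(1+2000\eta)(\Delta+5\alpha)\le\Delta+4000\eta^2+10\alpha\le\Delta+C_0\alpha .$$

It remains to compare this experiment with sampling from $p_\phi$. The sequence of sampled groups has the same law in both experiments. Given that these groups are distinct, in both experiments the samples are independent and uniform within their groups, because the average of $p$ over the choice of special point is $p_\phi$. Since $G\le Q$, some group repeats with probability at most $2n^2Gu\le4/Q\le0.01$. So the two laws of the sample differ by at most $0.01$ in total variation, and the lemma follows. ∎

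### B.3 Proof of Lemma 9

View $[T]$ as the leaves of the ordered $A$-ary tree of depth $\ell$. Given $Y\in\mathbb R^T$, clip its entries to $[-2\nu,2\nu]$, and average the clipped entries below each node. At every internal node, mark the first child, the last child, and the two consecutive children between which the average increases most (breaking ties to the left). Let $\mathcal L(Y)$ be the set of leaves whose path from the root contains at least $\ell/32$ marked nodes.

At each step, a uniformly random path enters a marked child with conditional probability at most $4/A$. Hence
$$|\mathcal L(Y)|/T\le2^\ell(4/A)^{\ell/32}=2^{-\ell}.$$

Now fix a tame $Z$. Let $U$ and $W$ be the clipped versions of $Z-\lambda$ and $Z+\lambda$, and write $U_v,W_v$ for their averages below a node $v$. The clipped version of $Z+\lambda\chi_i$ equals $U$ before $i$ and equals $W$ from $i$ onward. We have $0\le W-U\le2\lambda$, and $W-U=2\lambda$ wherever $|Z|\le\nu$. So the mean of $W-U$ is at least $\lambda/2$.

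Let $v_0,\dots,v_\ell$ be the path to a uniform leaf $i$. For each $j$, the variable $W_{v_j}-U_{v_j}$ lies in $[0,2\lambda]$ and has mean at least $\lambda/2$. It is therefore at least $\lambda/4$ with probability at least $1/8$.

Call a level $j<\ell$ *quiet* if every child $w$ of $v_j$ satisfies both $|U_w-U_{v_j}|\le\lambda/100$ and $|W_w-W_{v_j}|\le\lambda/100$. The sequence $(U_{v_j})$ is a martingale bounded by $2\nu$, so
$$\sum_j\mathbb E\big(U_{v_{j+1}}-U_{v_j}\big)^2\le4\nu^2,$$
and the same holds for $W$. At a level that is not quiet, one of the two conditional second moments is at least $\lambda^2/(10^4A)$. So the expected number of such levels is at most $8\cdot10^4A\ell/C_3^2$. We choose $C_3$ to make this at most $\ell/16$.

Call a level *useful* if it is quiet and $W_{v_j}-U_{v_j}\ge\lambda/4$. The expected number of useful levels is at least $\ell/8-\ell/16=\ell/16$. Hence, with probability at least $1/32$, at least $\ell/32$ levels are useful.

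Finally, we check that $v_{j+1}$ is marked for $Y=Z+\lambda\chi_i$ whenever level $j$ is useful. This is immediate if $v_{j+1}$ is the first or last child. Otherwise, the children to its left have averages within $\lambda/100$ of $U_{v_j}$, and those to its right have averages within $\lambda/100$ of $W_{v_j}$. The two increments adjacent to $v_{j+1}$ then sum to at least $0.23\lambda$, while every other increment is at most $0.02\lambda$. So the largest increment is adjacent to $v_{j+1}$, and $v_{j+1}$ is marked. Thus $i\in\mathcal L(Y)$ with probability at least $1/32$. ∎
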